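\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\diam}{\mathrm{diam}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{Optimal blind localization of an isolated spike in Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
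\maketitle

\begin{abstract}
A point source is observed in white Gaussian noise through an unknown operator from a known subspace. How accurately can it be located? Debarnot and Weiss bounded the error of the maximum correlation estimate in terms of a Lipschitz constant and an identifiability function. We determine the minimax error under these two hypotheses, up to absolute constants, in every dimension and at every noise level. Up to logarithms, our bound on the identifiability function of the error is the square of theirs. It is attained by an estimator without tuning parameters, which compares two candidate locations by fitting a spike at both and keeping the brighter one. This estimator is also optimal for each individual imaging system, up to a logarithmic factor in the signal-to-noise ratio. Maximum correlation is not: it can lose a power of the dimension of the operator subspace.
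\end{abstract}

\section{Introduction}

Consider a microscope image of one fluorescent molecule. Its position is wanted to a small fraction of a pixel, but aberrations leave the point spread function uncertain. Calibration only tells us that this function is a combination of a few known modes. A change in the combination can then imitate a displacement of the molecule, and some accuracy is lost. We want to know how much of this loss is unavoidable.

We use the model of Debarnot and Weiss \cite{DW}. Let $A_1,\dots,A_I$ be known linear operators from Radon measures on $\R^D$ to continuous functions, and let $\nu_1,\dots,\nu_M$ be linear forms describing the sensor. They enter the problem only through the matrices
\[
E(x)=\big(\langle \nu_m,A_i\delta_x\rangle\big)_{m,i}\in\R^{M\times I}.
\]
We call the mapping $E$ the \emph{system}.

\begin{assumption}[The observation model]\label{ass:model}
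The source lies at an unknown point $\bar x$ of a compact set $\Dc\subset\R^D$. For an unknown $\bar\alpha\in\R^I$, we observe
\[
y=y_0+b,\qquad y_0=E(\bar x)\bar\alpha\neq0,\qquad b\sim\Nc(0,\sigma^2\Id).
\]
The signal-to-noise ratio is $s=\|y_0\|/\sigma$.
\end{assumption}

Let $\Pi_x$ be the orthogonal projection onto the range $\Rc(x)$ of $E(x)$. Least squares leads to the \emph{maximum correlation} estimate
\begin{equation}\label{eq:corr}
\tilde x\in\mathop{\mathrm{argmax}}_{x\in\Dc}\|\Pi_xy\|^2 .
\end{equation}
The main theorem of \cite{DW}, Theorem 3.5 there, concerns $\tilde x$ on the unit ball. It has three hypotheses: $x\mapsto\Pi_x$ is $L$-Lipschitz, with $L$ above an absolute constant; $\|\Pi_x\Pi_{x'}\|\le1-\phi(\|x-x'\|)$; and $\|\Pi_x\Pi_{x'}\|\le(\beta\|x-x'\|)^{-\alpha}$ with $\alpha>1/2$. It states that, outside an event of probability exponentially small in $\rho$,
\begin{equation}\label{eq:DW}
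\phi(\|\tilde x-\bar x\|)\lesssim
\frac{(L/\beta)^{\frac{\alpha}{\alpha+1}}\sqrt{DI}+\rho}{s}
+\frac{D\log L+\sqrt{DI\log L}+\rho}{s^2}.
\end{equation}
For smooth systems $\phi$ is typically quadratic at the origin, and \eqref{eq:DW} gives an error of order $s^{-1/2}$. Three questions remain.
\begin{enumerate}[label=\alph*)]
\item What is the best possible dependence on $s$, $D$, $I$, $L$, $\phi$ and $\rho$?
\item Which feature of a given system determines its accuracy?
\item Does maximum correlation reach this accuracy?
\end{enumerate}

\subsection{Our contribution}

We introduce a \emph{pairwise} estimate $\hat x$, which uses no knowledge of $s$, $\sigma$, $L$, $\phi$ or $\rho$. None of our results needs the decay hypothesis involving $\alpha$ and $\beta$.
\begin{itemize}
\item With probability at least $1-e^{-\rho}$, the error of $\hat x$ is at most the supremum of the distances $t$ for which
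\begin{equation}\label{eq:intro}
\phi(t)\lesssim\Big(\frac1{s^2}+\frac I{s^4}\Big)\Big(D\log\frac{eLt}{\sqrt{\phi(t)}}+\rho\Big),
\end{equation}
see Theorem \ref{thm:main}. For quadratic $\phi$ the error is of order $s^{-1}$, and it no longer depends on $I$ once $s^2\ge I$.
\item The bound \eqref{eq:intro} is minimax over the systems with given $(D,I,L,\phi)$, including its logarithm (Theorem \ref{thm:class}). This answers a).
\item For a given system, the accuracy is governed by the smallest sine of the principal angles between $\Rc(x)$ and $\Rc(x')$, and by the sum of the inverse squares of all these sines. Theorem \ref{thm:system} gives upper and lower bounds in these terms. They answer b) up to a logarithmic factor in $s$, and up to constants at high confidence.
\item For maximum correlation itself, we remove the term of order $1/s$ from \eqref{eq:DW} (Theorem \ref{thm:corr}). The answer to c) is nevertheless negative. For a convolution with an unknown even filter, $\tilde x$ needs $s\gtrsim I^{5/4}$, while $s\gtrsim I\sqrt{\log I}$ is enough for $\hat x$ (Proposition \ref{prop:example}).
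\end{itemize}

These results have limits. We treat one source and do not track the absolute constants. Optimality refers to the worst $\bar\alpha$ at a given signal-to-noise ratio, so maximum correlation may do better for particular filters. On a grid, the cost of $\hat x$ is quadratic in the number of points, against linear for $\tilde x$.

\subsection{Related works}

\paragraph{Spike recovery and variable projection}
The closest work is \cite{DW}, from which we take the model and the hypotheses. We know of no later improvement of \eqref{eq:DW} at this level of generality. Blind recovery of several spikes has been analyzed for random filter subspaces, for instance in \cite{Chi,MaoChen}. The estimate \eqref{eq:corr} is an instance of variable projection \cite{GP}. Recent studies of this method give basins of attraction for parametric kernels \cite{MFP}, and error bounds for a local minimizer when the kernel is known and several snapshots are available \cite{KFL}.

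\paragraph{Estimation with nuisance parameters}
The order $1/s$ is classical for a fixed smooth model as $s\to\infty$. Andresen and Spokoiny \cite{AS} give finite-sample versions for profile likelihood when the dimension is below a critical value. Our example is a finite-dimensional form of the center of symmetry problem, for which Dalalyan, Golubev and Tsybakov \cite{DGT} obtain second-order efficiency by downweighting high frequencies. The factor $s^{-2}+Is^{-4}$ is known from singular subspace estimation \cite{CZ,CLM}. In particular, the rank-one model of Cai, Li and Ma \cite{CLM} corresponds to $E(x)=u(x)\otimes\Id$. All principal angles are then equal, and our pairwise comparison has the same outcome as a comparison of correlations. Unequal angles are what makes a new estimator necessary.

\paragraph{Comparing subspaces}
Principal angles appear in the analysis of Gaussian subspace classifiers \cite{HQC} and of likelihood ratio detectors for finite unions of subspaces \cite{LB}. Our comparison uses oblique projections, a standard tool in signal processing \cite{BS}. Their link with the inverse of a difference of projections is due to Buckholtz \cite{Buck}. Building an estimator from pairwise tests is an idea of Le Cam and Birg\'e \cite{LeCam,Birge}, and describing a minimax error by a modulus follows Donoho and Liu \cite{DL}. What we add is the choice of the test, its uniform analysis over a continuum of locations, and the matching lower bounds.

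\section{Preliminaries}

The proofs are collected in Section \ref{sec:proofs}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $W^+$ for the pseudo-inverse. The closed ball with center $x$ and radius $t$ is $\Bc(x,t)$. The letters $c$ and $C$, possibly with indices or primes, denote positive absolute constants. The symbols $\lesssim$ and $\asymp$ hide only such constants. We set $\sup\emptyset=0$.

\subsection{Further assumptions}

Assumption \ref{ass:model} and the next two are in force throughout.

\begin{assumption}[Regularity]\label{ass:lip}
The ranges $\Rc(x)$ have dimension $I$, and $\|\Pi_x-\Pi_{x'}\|\le L\|x-x'\|$ on $\Dc$.
\end{assumption}

On a ball, the Lipschitz bound already forces the dimension to be constant. If this dimension is smaller than the number of operators, everything below holds with $I$ denoting the dimension.

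\begin{assumption}[Identifiability]\label{ass:id}
We have $\|\Pi_x\Pi_{x'}\|\le1-\phi(\|x-x'\|)$ on $\Dc$, where $\phi:\R_+\to[0,1]$ is nondecreasing and vanishes only at $0$.
\end{assumption}

\subsection{Principal angles and two-spike fits}

For $x\ne x'$, let $\lambda_1\le\dots\le\lambda_I$ be the sines of the principal angles between $\Rc(x)$ and $\Rc(x')$. Since $\|\Pi_x\Pi_{x'}\|^2=1-\lambda_1^2$ and $\|\Pi_x-\Pi_{x'}\|=\lambda_I$, the assumptions give
\begin{equation}\label{eq:angles}
0<\sqrt{\phi(\|x-x'\|)}\le\lambda_1\le\lambda_I\le L\|x-x'\|.
\end{equation}
Our results are expressed through the three quantities
\begin{equation}\label{eq:defs}
\begin{gathered}
J(x,x')=\min\Big(s^2\lambda_1^2,\ \frac{s^4}{2\sum_i\lambda_i^{-2}}\Big),\\
\kappa(x,x')=\frac{L\|x-x'\|}{\lambda_1}\ge1,\qquad
\Lambda=\min\Big(s^2,\frac{s^4}{2I}\Big).
\end{gathered}
\end{equation}
They satisfy $\Lambda^{-1}\asymp s^{-2}+Is^{-4}$ and
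\begin{equation}\label{eq:Jbounds}
\Lambda\lambda_1^2\le J\le\Lambda\lambda_I^2\le\kappa^2\Lambda\lambda_1^2 .
\end{equation}

Now fit a spike at $x$ and a spike at $x'$ simultaneously. As $\Rc(x)\cap\Rc(x')=\{0\}$, a unique pair $(u,v)\in\Rc(x)\times\Rc(x')$ minimizes $\|y-u-v\|$. We define
\[
T(x,x')=\|u\|^2-\|v\|^2,\qquad T(x,x)=0 .
\]

\begin{proposition}[The two-spike statistic]\label{prop:T}
Let $x\neq x'$, $\Delta=\Pi_x-\Pi_{x'}$ and $K=\Delta^+$. The nonzero eigenvalues of $\Delta$ are $\pm\lambda_1,\dots,\pm\lambda_I$, and $T(x,x')=\langle y,Ky\rangle$. In particular, $\Delta$ and $K$ have zero trace, and $\langle z,Kz\rangle=\|z\|^2$ for all $z\in\Rc(x)$.
\end{proposition}

Maximum correlation prefers $x$ to $x'$ when $\langle y,\Delta y\rangle>0$. This gives the most weight to the large angles, which may carry only noise. Replacing $\Delta$ by $\Delta^+$ reverses the weights. The mean of $T(\bar x,x')$ is then $\sigma^2s^2$ whatever the direction of $y_0$, and its variance is at most $4\sigma^4(s^2\lambda_1^{-2}+\sum_i\lambda_i^{-2})$. Up to constants, $J$ is the squared mean divided by this variance bound.

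\section{Main results}

\subsection{A pairwise comparison algorithm}

\paragraph{Step 1: comparing the candidates}
For each $x\in\Dc$, find the distance to the farthest competitor that $x$ does not beat:
\[
r(x)=\sup\{\|x-x'\|:\ x'\in\Dc,\ T(x,x')\le0\}.
\]

\paragraph{Step 2: selecting a location}
Let $\hat x$ be a minimizer of $r$. Since the minimum need not be attained, we allow more generally any $\hat x\in\Dc$ such that
\begin{equation}\label{eq:hatx}
\|\hat x-x\|\le r(x)\quad\text{for all }x\in\Dc .
\end{equation}

\begin{proposition}[Existence]\label{prop:exist}
Every cluster point of a minimizing sequence of $r$ satisfies \eqref{eq:hatx}. A solution of \eqref{eq:hatx} can be chosen as a Borel function of $y$.
\end{proposition}

\subsection{Stability of the location estimates}

For $a>0$ and $\rho\ge0$, set
\begin{equation}\label{eq:eps}
\epsilon_a=\sup\Big\{t\in(0,\diam\,\Dc]:\ \Lambda\phi(t)\le a\Big[D\log\frac{eLt}{\sqrt{\phi(t)}}+\rho\Big]\Big\}.
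\end{equation}

\begin{theorem}[Stability of the pairwise estimate]\label{thm:main}
There is an absolute constant $C\ge1$ with the following property. For every $\rho\ge0$, with probability at least $1-e^{-\rho}$,
\begin{equation}\label{eq:main}
\|\hat x-\bar x\|\le\sup\Big\{\|x-\bar x\|:\ J(\bar x,x)\le C\big[D\log(e\kappa(\bar x,x))+\rho\big]\Big\}\le\epsilon_C,
\end{equation}
where $x$ ranges over $\Dc\setminus\{\bar x\}$.
\end{theorem}

The same argument applies to maximum correlation. For $x\ne\bar x$, with $\lambda_i=\lambda_i(\bar x,x)$, let
\[
m(x)=\frac{\|y_0-\Pi_xy_0\|}{\sigma},\qquad
\tilde J(x)=\min\Big(m(x)^2,\ \frac{m(x)^4}{2\sum_i\lambda_i^2}\Big).
\]

\begin{theorem}[Stability of maximum correlation]\label{thm:corr}
With probability at least $1-e^{-\rho}$, every maximizer $\tilde x\ne\bar x$ in \eqref{eq:corr} satisfies $\tilde J(\tilde x)\le C[D\log(e\kappa(\bar x,\tilde x))+\rho]$. If $\Dc$ is the unit ball, this implies
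\[
\phi(\|\tilde x-\bar x\|)\lesssim\frac{H+\sqrt{IH}}{s^2},\qquad H=D\log(e+Ls)+\rho .
\]
\end{theorem}

The pairwise estimate can be computed on a grid with the same guarantee.

\begin{proposition}[Discretization]\label{prop:grid}
Let $s\ge2$, and let $\Gc\subset\Dc$ be a finite $\eta$-net of $\Dc$ with $\eta\le1/(Ls)$. Let $\hat x_\Gc$ be the output of Steps 1 and 2 on $\Gc$. Then $\|\hat x_\Gc-\bar x\|\le\eta+\epsilon_{4C}$ with probability at least $1-e^{-\rho}$.
\end{proposition}

On the unit ball, it therefore suffices to solve $(1+2Ls)^{2D}$ linear least squares problems of size $M\times2I$.

\subsection{Optimality}

Let $\Rad(E,s,\rho)$ be the infimum of the radii $t$ for which some estimator $\check x$ satisfies
\[
\P(\|\check x-\bar x\|>t)\le e^{-\rho}\quad\text{for all }\bar x\in\Dc\text{ and all }y_0\in\Rc(\bar x)\text{ with }\|y_0\|=s\sigma .
\]
The competitor $\check x$ may depend on $E$, $s$, $\sigma$ and $\rho$.

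\paragraph{A given system}
Define
\[
\omega(h)=\sup\{\|x-x'\|:\ J(x,x')\le h\},\qquad
\kappa_*=\min\big(\sup\kappa,\ 1+Ls\,\diam\,\Dc\big),
\]
where both suprema are over distinct points of $\Dc$.

\begin{theorem}[Optimality for each system]\label{thm:system}
For every system and every $\rho\ge4$,
\begin{equation}\label{eq:sandwich}
\tfrac12\,\omega(\rho/2)\le\Rad(E,s,\rho)\le\omega\big(C[\rho+D\log(e\kappa_*)]\big),
\end{equation}
and $\hat x$ achieves the upper bound. If $\Dc$ is the unit ball, we also have
\begin{equation}\label{eq:universal}
\Rad(E,s,\rho)\gtrsim\min\Big(1,\ \frac1L\sqrt{\frac{D+\rho}{\Lambda}}\Big).
\end{equation}
\end{theorem}

\begin{remark}
The gap in \eqref{eq:sandwich} can be read as a loss in signal-to-noise ratio.
\begin{itemize}
\item Dividing $s$ by $q\ge1$ divides $J$ by at least $q^2$. With $q^2=2C(1+D\log(e\kappa_*)/\rho)$, the error of $\hat x$ is thus at most $2\,\Rad(E,s/q,\rho)$ with probability at least $1-e^{-\rho}$. The factor $q$ is bounded by an absolute constant when $\rho\ge D\log(e\kappa_*)$.
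\item If $\kappa$ is bounded by a constant, then \eqref{eq:Jbounds} shows that the upper bound matches \eqref{eq:universal} for all $\rho\ge4$.
\end{itemize}
\end{remark}

\paragraph{The worst system}
Let $\Dc$ be the unit ball. We write $\Rad^*$ for the supremum of $\Rad(E,s,\rho)$ over all $M$ and all systems satisfying Assumptions \ref{ass:lip} and \ref{ass:id} with given $(D,I,L,\phi)$. By \eqref{eq:angles}, such systems exist only if $\phi(t)\le\min(1,L^2t^2)$ on $[0,2]$. We require this condition with some room in the constants, and nothing else about the shape of $\phi$.

\begin{theorem}[The minimax error]\label{thm:class}
Assume that $\phi(t)\le\min(1/2,L^2t^2/64)$ on $[0,2]$. For all $D,I\ge1$, $s>0$ and $\rho\ge4$,
\[
\frac{\epsilon_c}{256}\le\Rad^*\le\epsilon_C .
\]
\end{theorem}

For an identifiability function with quadratic growth, this takes an explicit form.

\begin{corollary}[Threshold and rate]\label{cor:quad}
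Let $\phi(t)=\min(\ell^2t^2,1/2)$ with $1\le\ell\le L/8$, and let $\rho\ge4$. If $\Lambda\le c(D\log L+\rho)$, then $\Rad^*\asymp1$. If $\Lambda\ge C'(D\log L+\rho)$, then
\[
\Rad^*\asymp\frac1\ell\Big(\frac1s+\frac{\sqrt I}{s^2}\Big)\sqrt{D\log\frac L\ell+\rho}.
\]
\end{corollary}

\subsection{Application to an unknown even filter}

Let $D=1$, $\Dc=[-1,1]$ and $I\ge2$. The source is convolved with an unknown real even filter. We measure the cosine and sine transforms of the result at the frequencies $\xi_i=\pi i/(4I)$, $1\le i\le I$. Then $M=2I$, and the $i$-th column of $E(x)$ can be taken to be
\[
\cos(\xi_ix)\,e_{2i-1}+\sin(\xi_ix)\,e_{2i},
\]
where $(e_m)$ is the canonical basis.

\begin{proposition}[Maximum correlation is not optimal]\label{prop:example}
Let $s\ge1$. For every location and every filter, with probability at least $1-e^{-\rho}$,
\[
|\hat x-\bar x|\lesssim\frac{I\sqrt{\log I+\rho}}{s}.
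\]
For $\bar x=0$ and $y_0=s\sigma e_1$, with probability at least $1/2$, every maximizer in \eqref{eq:corr} satisfies
\[
|\tilde x-\bar x|\gtrsim\min\Big(1,\frac{I^{5/2}}{s^2}\Big).
\]
\end{proposition}

At $s=I^{5/4}$, the error of $\hat x$ tends to zero as $I$ grows, while that of $\tilde x$ remains comparable to the size of the domain. Hence no analysis of \eqref{eq:corr} could yield the first bound in \eqref{eq:main}.

\section{Proofs}\label{sec:proofs}

Both estimators are invariant under rescaling of $y$, so we take $\sigma=1$ and $\|y_0\|=s$. We use two volumetric facts. A $\delta$-separated subset of a ball of radius $R$ has at most $(1+2R/\delta)^D$ points. The same ball contains an $R/8$-separated set of at least $8^D$ points.

\subsection{Proofs of Propositions \ref{prop:T} and \ref{prop:exist}}

\begin{proof}[Proof of Proposition \ref{prop:T}]
Choose principal vectors, that is, orthonormal bases $(u_i)$ of $\Rc(x)$ and $(v_i)$ of $\Rc(x')$ with $\langle u_i,v_j\rangle=\delta_{ij}\cos\theta_i$, where $\theta_i\in(0,\pi/2]$ and $\sin\theta_i=\lambda_i$. The planes $\mathrm{span}(u_i,v_i)$ are mutually orthogonal and invariant under $\Delta$, and $\Delta$ vanishes on the orthogonal complement of their sum. Write $v_i=\cos\theta_i\,u_i+\sin\theta_i\,w_i$. In the orthonormal basis $(u_i,w_i)$,
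\[
\Delta=\lambda_iS_i,\qquad
S_i=\begin{pmatrix}\sin\theta_i&-\cos\theta_i\\-\cos\theta_i&-\sin\theta_i\end{pmatrix}.
\]
The matrix $S_i$ is a reflection. This gives the eigenvalues, and $K=S_i/\lambda_i$ on the $i$-th plane. Direct computation yields $\langle u_i,Ku_i\rangle=1$, $\langle u_i,Kv_i\rangle=0$ and $\langle v_i,Kv_i\rangle=-1$. Hence $\langle u+v,K(u+v)\rangle=\|u\|^2-\|v\|^2$ on $\Rc(x)\times\Rc(x')$. Finally, the least squares residual $y-u-v$ belongs to $\ker K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Since $T$ is antisymmetric, $\|x'-x\|\le\max(r(x'),r(x))$ for all $x,x'$. Letting $x'$ run through a minimizing sequence proves the first claim.

The matrix $(\Pi_x-\Pi_{x'})^+$ is continuous in $x'\ne x$, because the rank is constant. By compactness of $\Dc$, each $r(x)$ is then upper semicontinuous in $y$. So the solution set of \eqref{eq:hatx} is nonempty and compact, and it has a closed graph as a function of $y$. Its lexicographically smallest point is a Borel function of $y$.
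\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:corr}}

We first show that $\bar x$ beats all the points of a small cell with high probability. We then count the cells.

For a symmetric matrix $W$ with zero trace and for $\tau>0$, set
\begin{align*}
Z(W)&=\langle y,Wy\rangle-\langle y_0,Wy_0\rangle=2\langle Wy_0,b\rangle+\langle b,Wb\rangle,\\
N_\tau(W)&=(\|Wy_0\|+\|W\|_F)\sqrt\tau+\|W\|\tau .
\end{align*}
The map $Z$ is linear, $N_\tau$ is a norm, and $N_{k\tau}\le kN_\tau$ for $k\ge1$. The Gaussian tail bound and the Hanson--Wright inequality \cite[Theorem 6.2.1]{Ver} give
\begin{equation}\label{eq:HW}
\P\big(|Z(W)|>C_0N_\tau(W)\big)\le4e^{-\tau}.
\end{equation}

\begin{lemma}[Chaining on a cell]\label{lem:chain}
Let $x_0\in\Cc\subset\Bc(x_0,\delta)$ and $\tau\ge D$. Let $W(x)$, $x\in\Cc$, be symmetric matrices with zero trace such that
\[
N_\tau(W(x_0))\le a,\qquad N_\tau(W(x)-W(x'))\le a\|x-x'\|/\delta .
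\]
Then $\sup_{x\in\Cc}|Z(W(x))|\le C_1a$ with probability at least $1-e^{-\tau}$.
\end{lemma}

\begin{proof}
Let $\Cc_0=\{x_0\}$. For $j\ge1$, let $\Cc_j$ be a maximal $2^{-j}\delta$-separated subset of $\Cc$, so that $|\Cc_j|\le(1+2^{j+1})^D\le e^{2jD}$. Link each point of $\Cc_j$ to a point of $\Cc_{j-1}$ at distance at most $2^{1-j}\delta$.

Apply \eqref{eq:HW} with parameter $(3j+3)\tau$ to $W(x_0)$ for $j=0$, and to the increments of $W$ along the links for $j\ge1$. Since $\tau\ge D\ge1$, the total failure probability is at most
\[
\sum_{j\ge0}4e^{2jD-(3j+3)\tau}\le\frac{4e^{-3\tau}}{1-e^{-\tau}}\le e^{-\tau}.
\]
Outside the failure event, $|Z(W(x))|\le C_0a\sum_{j\ge0}(3j+3)2^{1-j}$ on $\bigcup_j\Cc_j$. The bound extends to $\Cc$ by continuity.
\end{proof}

For $x\ne\bar x$, write $\Delta(x)=\Pi_{\bar x}-\Pi_x$, $K(x)=\Delta(x)^+$, $\lambda_i(x)=\lambda_i(\bar x,x)$ and $\kappa(x)=\kappa(\bar x,x)$. To treat both estimators at once, let $(W,G)$ stand for either $(K,J(\bar x,\cdot))$ or $(\Delta,\tilde J)$. We have $s\lambda_1\le m\le s\lambda_I$ and $\lambda_I\le\kappa\lambda_1$. Together with \eqref{eq:Jbounds}, this gives in both cases
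\begin{equation}\label{eq:G}
\kappa^{-2}\Lambda\lambda_1^2\le G\le\kappa^4\Lambda\lambda_1^2 .
\end{equation}

\begin{lemma}[Winning on a cell]\label{lem:cell}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $x_0\in\Dc\setminus\{\bar x\}$, $\delta=\lambda_1(x_0)/(2L)$ and $\Cc(x_0)=\Dc\cap\Bc(x_0,\delta)$. If $c_0G(x_0)\ge D$, then
\[
\P\big(\exists x\in\Cc(x_0):\ \langle y,W(x)y\rangle\le0\big)\le e^{-c_0G(x_0)} .
\]
\end{lemma}

\begin{proof}
Put $\lambda=\lambda_1(x_0)$, $G_0=G(x_0)$ and $\tau=c_0G_0$. By \eqref{eq:angles}, the cell does not contain $\bar x$. Let $x,x'$ be points of the cell and $h=\|x-x'\|/\delta$. Then $\|\Delta(x)-\Delta(x')\|\le\lambda h/2$.

\emph{i) The case $W=K$.} Weyl's inequality gives $\lambda_i(x)\ge\lambda_i(x_0)-\lambda/2\ge\lambda_i(x_0)/2$ for all $i$. Therefore $\|K(x)\|\le2/\lambda$ and $\|K(x)\|_F\le2\|K(x_0)\|_F$. For symmetric matrices $A$ and $B$, Wedin's identity \cite{Wedin} reads
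\begin{align*}
B^+-A^+={}&-B^+(B-A)A^++(B^+)^2(B-A)(\Id-AA^+)\\
&+(\Id-BB^+)(B-A)(A^+)^2,
\end{align*}
as one checks by expanding. Apply it to $\Delta(x)$ and $\Delta(x')$. In each term, bound one pseudo-inverse in the norm of interest and all other factors in the spectral norm. We obtain
\[
\|K(x)-K(x')\|\le6h/\lambda,\qquad\|K(x)-K(x')\|_F\le6h\|K(x_0)\|_F .
\]
Thus Lemma \ref{lem:chain} applies with
\[
a=6\big[(s/\lambda+\|K(x_0)\|_F)\sqrt\tau+\tau/\lambda\big].
\]
Here $G_0=\min(s^2\lambda^2,s^4/\|K(x_0)\|_F^2)$. So $s/\lambda$ and $\|K(x_0)\|_F$ are at most $s^2/\sqrt{G_0}$, and $1/\lambda\le1/\lambda^2\le s^2/G_0$. It follows that $a\le18\sqrt{c_0}\,s^2$. By Proposition \ref{prop:T}, $\langle y_0,K(x)y_0\rangle=s^2$ on the whole cell. This exceeds $C_1a$ if $c_0$ is small enough.

\emph{ii) The case $W=\Delta$.} We have $\|\Delta(x)y_0\|=m(x)$ and $\langle y_0,\Delta(x)y_0\rangle=m(x)^2$. Let $m_0=m(x_0)\ge s\lambda$. On the cell, $m(x)\ge m_0-s\lambda/2\ge m_0/2$. The increment $V=\Delta(x)-\Delta(x')$ has rank at most $2I$, so
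\[
\|Vy_0\|\le m_0h,\qquad\|V\|_F\le\sqrt{2I}\,\lambda h\le\|\Delta(x_0)\|_F\,h,\qquad\|V\|\le h .
\]
Thus Lemma \ref{lem:chain} applies with $a=(m_0+\|\Delta(x_0)\|_F)\sqrt\tau+\tau$. Since $G_0=\min(m_0^2,m_0^4/\|\Delta(x_0)\|_F^2)$, we get $a\le3\sqrt{c_0}\,m_0^2$. For small $c_0$, we conclude that $C_1a<m_0^2/4\le m(x)^2$.
\end{proof}

\begin{lemma}[Winning at all scales]\label{lem:peel}
Let $C\ge1$ be a large enough absolute constant, and
\[
\Fc=\{x\in\Dc\setminus\{\bar x\}:\ G(x)>C[D\log(e\kappa(x))+\rho]\}.
\]
With probability at least $1-e^{-\rho}$, we have $\langle y,W(x)y\rangle>0$ for all $x\in\Fc$.
\end{lemma}

\begin{proof}
Partition $\Fc$ into the sets
\[
\Fc_{j,k}=\{x\in\Fc:\ 4^j\le G(x)<4^{j+1},\ 2^k\le\kappa(x)<2^{k+1}\},\qquad j,k\ge0 .
\]
For $x\in\Fc_{j,k}$, inequality \eqref{eq:G} gives
\begin{align*}
\|x-\bar x\|=\frac{\kappa\lambda_1}{L}&\le\frac{\kappa^2\sqrt G}{L\sqrt\Lambda}\le\frac{4^{k+1}2^{j+1}}{L\sqrt\Lambda},\\
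\frac{\lambda_1}{2L}&\ge\frac{\sqrt G}{2\kappa^2L\sqrt\Lambda}\ge\frac{4^{-k-1}2^{j-1}}{L\sqrt\Lambda}=:\delta_{j,k}.
\end{align*}
A maximal $\delta_{j,k}$-separated subset of $\Fc_{j,k}$ therefore has at most $(1+8\cdot16^{k+1})^D\le e^{5(k+1)D}$ points. The cells $\Cc(x_0)$ of these points cover $\Fc_{j,k}$.

Each $x_0\in\Fc_{j,k}$ satisfies $G(x_0)\ge C[D(k+1)/2+\rho]$. It also satisfies $G(x_0)\ge\sqrt{C4^j}\ge\sqrt C(j+1)$. For large $C$, we deduce
\[
c_0G(x_0)\ge6(k+1)D+(j+1)+\rho .
\]
By Lemma \ref{lem:cell} and a union bound, the failure probability is at most
\[
\sum_{j,k\ge0}e^{-(k+1)D-(j+1)-\rho}\le\frac{e^{-\rho}}{(e-1)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:peel} with $W=K$. On its event, $T(\bar x,x)\le0$ implies $x\notin\Fc$. Hence $r(\bar x)$ is at most the supremum in \eqref{eq:main}, and $\|\hat x-\bar x\|\le r(\bar x)$ by \eqref{eq:hatx}. For the second inequality, let $t=\|x-\bar x\|$. By \eqref{eq:angles} and \eqref{eq:Jbounds},
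\begin{equation}\label{eq:tophi}
J(\bar x,x)\ge\Lambda\phi(t),\qquad\kappa(\bar x,x)\le Lt/\sqrt{\phi(t)} .
\end{equation}
So every distance in that supremum belongs to the set defining $\epsilon_C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corr}]
A maximizer satisfies $\langle y,\Delta(\tilde x)y\rangle\le0$, so Lemma \ref{lem:peel} with $W=\Delta$ gives the first claim. Let $z=s^2\lambda_1(\tilde x)^2$, which is at least $s^2\phi(\|\tilde x-\bar x\|)$. If $z\le1$, the second claim holds because $H\ge1$. Otherwise $\kappa(\tilde x)\le2Ls$, and $\min(z,z^2/(2I))\le\tilde J(\tilde x)\lesssim H$. Hence $z\lesssim H+\sqrt{IH}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:grid}}

\begin{proof}
Take $x_1\in\Gc$ with $\|x_1-\bar x\|\le\eta$, and let $y_1=\Pi_{x_1}y_0$. Then $\|y_0-y_1\|\le1$ and $\|y_1\|^2\ge s^2-1\ge3s^2/4$. Replacing $s$ by $\|y_1\|$ thus divides $J$ by at most $2$.

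Apply Theorem \ref{thm:main} on the domain $\Gc$, with signal $y_1$ and with $2\rho+1$ in place of $\rho$. Every $x$ in the resulting supremum satisfies $J(x_1,x)\le4C[D\log(e\kappa(x_1,x))+\rho]$. As in \eqref{eq:tophi}, it follows that $\Omega=\{\|\hat x_\Gc-x_1\|>\epsilon_{4C}\}$ has probability at most $e^{-2\rho-1}$ under $\Nc(y_1,\Id)$.

The density of $\Nc(y_0,\Id)$ with respect to this law has second moment $e^{\|y_0-y_1\|^2}\le e$. By the Cauchy--Schwarz inequality, $\P(\Omega)\le e^{-\rho}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:system}}

We use two standard inequalities, see \cite[Chapter 2]{Tsy}. The Bretagnolle--Huber inequality states that $P(\Omega)+Q(\Omega^c)\ge\frac12e^{-\KL(P\|Q)}$ for every event $\Omega$. Fano's inequality states that, for any law $Q$, a rule deciding between laws $P_1,\dots,P_N$ has average error probability at least
\begin{equation}\label{eq:Fano}
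1-\frac{\max_j\KL(P_j\|Q)+\log2}{\log N}.
\end{equation}

\begin{proof}
\emph{i) The upper bound.} Consider a point $x$ in the supremum of \eqref{eq:main}. If $s\lambda_1\le1$, then $J(\bar x,x)\le1$. Otherwise $\kappa(\bar x,x)\le\kappa_*$. In both cases $J(\bar x,x)\le C[\rho+D\log(e\kappa_*)]$.

\emph{ii) The lower bound in \eqref{eq:sandwich}.} Let $J(x,x')\le\rho/2$, and let $(u_i)$, $(v_i)$ be principal vectors as above. Take $a_i\ge0$ with $\sum_ia_i=s^2$, and independent uniform signs $\zeta_i$. Let $P$ and $Q$ be the laws of $y$ when $y_0=\sum_i\zeta_i\sqrt{a_i}\,u_i$ and $y_0=\sum_i\zeta_i\sqrt{a_i}\,v_i$, respectively. Both signals have norm $s$.

These laws are products over the planes $\mathrm{span}(u_i,v_i)$ and the orthogonal complement of their sum, where they agree. On the $i$-th plane, their densities with respect to the standard Gaussian are $e^{-a_i/2}\cosh(\sqrt{a_i}\langle u_i,y\rangle)$ and $e^{-a_i/2}\cosh(\sqrt{a_i}\langle v_i,y\rangle)$. Since they are even, this plane contributes $f_i(a_i)-f_i(a_i\cos\theta_i)$ to $\KL(P\|Q)$, where
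\[
f_i(z)=\E\log\cosh(z+\sqrt{a_i}\,g),\qquad g\sim\Nc(0,1).
\]
The function $f_i$ is even, with $|f_i'|\le1$ and $0\le f_i''\le1$. Hence $f_i'(z)\le\min(1,z)$ for $z\ge0$. Using $1-\cos\theta_i\le\lambda_i^2$, we get
\[
\KL(P\|Q)\le\sum_i\lambda_i^2\min(a_i,a_i^2/2).
\]
The choice $a_1=s^2$ bounds the right side by $s^2\lambda_1^2$. The choice $a_i=s^2\lambda_i^{-2}/\sum_j\lambda_j^{-2}$ bounds it by $s^4/(2\sum_j\lambda_j^{-2})$. So one of them gives $\KL(P\|Q)\le J(x,x')\le\rho/2$.

Let $t<\|x-x'\|/2$ and $\Omega=\{\|\check x-x\|>t\}$. Then $\Omega^c\subset\{\|\check x-x'\|>t\}$. Under $P$ or under $Q$, the error therefore exceeds $t$ with probability at least $\frac14e^{-\rho/2}>e^{-\rho}$. This proves $\Rad\ge\|x-x'\|/2$.

\emph{iii) The bound \eqref{eq:universal}.} Since $J\le\Lambda L^2\|x-x'\|^2$, step ii) already gives $\Rad\gtrsim\min(1,L^{-1}\sqrt{\rho/\Lambda})$. To obtain the dependence on $D$, let $P_x$ be the law of $y$ when $y_0$ is uniform on the sphere of radius $s$ in $\Rc(x)$. We claim that
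\begin{equation}\label{eq:KLsphere}
\KL(P_x\|P_{x'})\le\Lambda\lambda_I^2 .
\end{equation}
Couple the two signals through the isometry $u_i\mapsto v_i$. Convexity of $\KL$ gives the bound $s^2(1-\cos\theta_I)\le s^2\lambda_I^2$. Next, the density of $P_x$ with respect to the standard Gaussian is $F(\|\Pi_xy\|^2)$, where
\[
F(z)=e^{-s^2/2}\sum_{k\ge0}\frac{(s^2z/4)^k}{k!\,\prod_{j=0}^{k-1}(I/2+j)} .
\]
Termwise differentiation shows that $0\le(\log F)'\le s^2/(2I)$. Given $y_0\in\Rc(x)$, the variables $\|\Pi_xy\|^2$ and $\|\Pi_{x'}y\|^2$ are noncentral chi-square with $I$ degrees of freedom. The first is stochastically larger, and their means differ by at most $s^2\lambda_I^2$. A monotone coupling gives
\[
\E\log F(\|\Pi_xy\|^2)-\E\log F(\|\Pi_{x'}y\|^2)\le\frac{s^4\lambda_I^2}{2I},
\]
which completes the proof of \eqref{eq:KLsphere}.

Now let $t=\min(1,L^{-1}\sqrt{D/(2\Lambda)})$, and take $8^D$ points of $\Bc(0,t)$ that are $t/8$-separated. Each of them satisfies $\KL(P_x\|P_0)\le D/2$. By \eqref{eq:Fano}, any rule deciding between them errs with probability at least $0.4>e^{-\rho}$. Hence $\Rad\ge t/16$.
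\end{proof}

\subsection{Proofs of Theorem \ref{thm:class} and Corollary \ref{cor:quad}}

\begin{proof}[Proof of Theorem \ref{thm:class}]
The upper bound is Theorem \ref{thm:main}. For the lower bound, fix $t\in(0,2]$ such that
\begin{equation}\label{eq:tfixed}
\Lambda\phi(t)\le c[D\log(e\kappa_0)+\rho],\qquad\kappa_0:=Lt/\sqrt{\phi(t)}\ge8 .
\end{equation}
We construct an admissible system with $\Rad\ge t/256$. Inside $\Bc(0,t/4)$, only a fraction $p=2\phi(t)\le1$ of its energy will depend on the location, and this part will vary as fast as $L$ allows.

\emph{i) The system.} Fix an integer $n\ge L^2/p$ and define the unit vectors
\[
v(z)=\bigotimes_{d=1}^D\big(\cos(z_d/\sqrt n),\ \sin(z_d/\sqrt n)\big)^{\otimes n},\qquad z\in\R^D .
\]
We have $\langle v(z),v(z')\rangle=\prod_d\cos^n((z_d-z_d')/\sqrt n)$, and $e^{-\theta^2}\le\cos\theta\le e^{-\theta^2/2}$ for $|\theta|\le1$. Therefore
\begin{equation}\label{eq:kernel}
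e^{-\|z-z'\|^2}\le\langle v(z),v(z')\rangle\le e^{-\|z-z'\|^2/2}\qquad\text{if }\|z-z'\|\le\sqrt n .
\end{equation}
Let $\psi(x)$ be $x$ minus its projection onto $\Bc(0,t/4)$. This map is $1$-Lipschitz, it vanishes on that ball, and $\|\psi(x)-\psi(x')\|\ge\|x-x'\|-t/2$. Set
\begin{gather*}
v_1(x)=v\Big(\frac{Lx}{2\sqrt p}\Big),\qquad v_2(x)=v\Big(\frac{L\psi(x)}2\Big),\\
E(x)=\big(\sqrt{1-p},\ \sqrt p\,v_1(x)\big)\otimes v_2(x)\otimes\Id_I .
\end{gather*}
This mapping does come from operators. Indeed, extend it from $\Dc$ to a continuous function with compact support. Take $\nu_m=\delta_{z_m}$ at distinct points $z_m$, bump functions $\varphi_m$ with $\varphi_m(z_{m'})=\delta_{mm'}$, and $A_i\mu=\sum_m\varphi_m\int E_{m,i}\,d\mu$.

\emph{ii) Checking the assumptions.} For $x,x'\in\Dc$, let $h=\|x-x'\|$ and $k_j=\langle v_j(x),v_j(x')\rangle$. The estimate \eqref{eq:kernel} applies to both $k_1$ and $k_2$. We have
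\[
E(x)^*E(x')=k\,\Id,\qquad k=(1-p+pk_1)k_2\in(0,1],
\]
so all principal angles have cosine $k$. Assumption \ref{ass:lip} follows from
\[
\|\Pi_x-\Pi_{x'}\|^2=1-k^2\le2\big[p(1-k_1)+(1-k_2)\big]\le L^2h^2 .
\]
For Assumption \ref{ass:id}, we use $1-e^{-z}\ge\frac12\min(1,z)$ and the hypothesis on $\phi$:
\begin{align*}
1-k&\ge p(1-k_1)\ge\min(\phi(t),L^2h^2/16)\ge\phi(h)&&\text{if }h\le t,\\
1-k&\ge1-k_2\ge\min(1/2,L^2h^2/64)\ge\phi(h)&&\text{if }h>t .
\end{align*}

\emph{iii) The case $\rho\ge D\log(e\kappa_0)$.} For two antipodal points of $\Bc(0,t/4)$, we have $k\ge1-p$. Hence $J\le2p\Lambda\le8c\rho$ by \eqref{eq:tfixed}. If $c\le1/16$, Theorem \ref{thm:system} gives $\Rad\ge t/4$.

\emph{iv) The case $\rho<D\log(e\kappa_0)$.} Now $p\Lambda\le4cD\log(e\kappa_0)$. Take $8^D$ points $x_j\in\Bc(0,t/8)$ that are $t/64$-separated. Let $P_j$ be the law of $y$ when
\[
\bar x=x_j+w,\qquad\bar\alpha=s\zeta/\sqrt I,
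\]
where $w$ is uniform in $\Bc(0,t/256)$ and $\zeta$ is independent of $w$ and uniform in $\{\pm1\}^I$. An estimate with error smaller than $t/256$ identifies $j$.

We bound the divergences by a conditional version of the second moment method \cite{IS}. As $v_2$ is constant on $\Bc(0,t/4)$, the data consist, after a fixed rotation, of pure noise coordinates and of
\[
Y=\sqrt a\,\zeta+g,\qquad Y'=\mu+g'.
\]
Here $a=s^2(1-p)/I$, $\mu=s\sqrt{p/I}\;v_1(\bar x)\otimes\zeta$, and $g,g'$ are independent standard Gaussian vectors. Let $Q$ be the law obtained when $Y'$ is replaced by $g'$. It does not depend on $j$.

The density $dP_j/dQ$ is the average of $\exp(\langle\mu,Y'\rangle-\|\mu\|^2/2)$ over $w$ and over the conditional law of $\zeta$ given $Y$. Squaring and integrating in $Y'$ gives
\[
\E_Q\Big(\frac{dP_j}{dQ}\Big)^2=\E\exp\Big(\frac{s^2z}I\sum_i\zeta_i\zeta_i'\Big),\qquad
z=p\,\langle v_1(x_j+w),v_1(x_j+w')\rangle .
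\]
In this formula $w'$ is an independent copy of $w$, the vectors $\zeta$ and $\zeta'$ are conditionally independent draws given $Y$, and $z\in[0,1]$. The products $\zeta_i\zeta_i'$ are independent signs, independent of $(w,w')$, with mean
\[
\E\tanh^2(\sqrt a\,Y_i)\le\min(1,a(1+a))\le2a\le2s^2/I .
\]
By Hoeffding's lemma, the expectation given $(w,w')$ is at most
\[
\exp\Big(\frac{2s^4z}I+\frac{s^4z^2}{2I}\Big)\le\exp\Big(5z\,\frac{s^4}{2I}\Big).
\]
It is also trivially at most $e^{s^2z}$. So it is at most $e^{5\Lambda z}$.

The event $\|w-w'\|\le t/(256\sqrt{\kappa_0})$ has probability at most $\kappa_0^{-D/2}$. On this event we use $z\le p$. Outside it, \eqref{eq:kernel} gives $z\le p\exp(-2^{-20}\kappa_0)$. Therefore
\[
\E_Q\Big(\frac{dP_j}{dQ}\Big)^2\le\kappa_0^{-D/2}(e\kappa_0)^{20cD}+\exp\Big(20cD\log(e\kappa_0)\,e^{-2^{-20}\kappa_0}\Big).
\]
For a small enough absolute constant $c$, the right side is at most $1+e^{D/4}$ for all $\kappa_0\ge8$. Jensen's inequality then gives $\KL(P_j\|Q)\le\log2+D/4$. By \eqref{eq:Fano}, any rule misidentifies $j$ with probability at least
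\[
1-\frac{2\log2+D/4}{D\log8}>0.2>e^{-\rho}.
\]
Hence $\Rad\ge t/256$. Taking the supremum over the $t$ satisfying \eqref{eq:tfixed} concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:quad}]
The function $\phi$ satisfies the hypothesis of Theorem \ref{thm:class}. In the first regime, $t=2$ belongs to the set defining $\epsilon_c$. In the second regime, let $a\in\{c,C\}$. If $C'$ is large, no $t\in[1/(\sqrt2\ell),2]$ belongs to the set defining $\epsilon_a$. For smaller $t$, the logarithm in \eqref{eq:eps} equals $\log(eL/\ell)$. Hence $\ell^2\epsilon_a^2=a[D\log(eL/\ell)+\rho]/\Lambda$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:example}}

\begin{proof}
\emph{i) The pairwise estimate.} Let $h=|x-x'|\in(0,2]$. Since $\xi_ih\le\pi/2$, we have $\lambda_i=\sin(\xi_ih)\ge ih/(2I)$. The assumptions hold with $L=\pi/4$ and $\phi(h)=1-\cos(\xi_1h)$ on $[0,2]$. Moreover $\kappa\le\pi I/2$ and
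\[
\sum_i\lambda_i^{-2}\le\frac{4I^2}{h^2}\cdot\frac{\pi^2}6\le\frac{7I^2}{h^2}.
\]
For $s\ge1$, this gives $J\ge s^2h^2/(14I^2)$. The first claim follows from Theorem \ref{thm:main}.

\emph{ii) Maximum correlation.} Write $p_i=y_{2i-1}$ and $q_i=y_{2i}$. These variables are independent and standard Gaussian, except that $p_1$ has mean $s$. The objective is $\Phi(x)=\sum_i(p_i\cos\xi_ix+q_i\sin\xi_ix)^2$, and
\begin{align*}
\Phi'(0)&=2\sum_i\xi_ip_iq_i,\\
\Phi''(x)&=-2\sum_i\xi_i^2\big[(p_i^2-q_i^2)\cos2\xi_ix+2p_iq_i\sin2\xi_ix\big].
\end{align*}
Given $(p_i)$, the variable $\Phi'(0)$ is a centered Gaussian with variance at least $4(\pi/8)^2\sum_{i>I/2}p_i^2$. The last sum is chi-square with $n\ge I/2$ degrees of freedom, and $\P(\chi_n^2\le zn)\le(ez)^{n/2}$ for $0<z<1$. Hence there is an absolute constant $c_1$ such that $\P(|\Phi'(0)|\le c_1\sqrt I)\le1/4$.

In $\Phi''(x)$, the terms with $i\ge2$ are independent and centered, with variance at most $16$. The term with $i=1$ is at most $2\xi_1^2(p_1^2+q_1^2)$ in absolute value. Thus $\E|\Phi''(x)|\lesssim\sqrt I+s^2/I^2$, uniformly in $x$. Let $t=c_2\min(1,I^{5/2}/s^2)$ with $c_2<1$ small. By Markov's inequality,
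\[
\P\Big(\int_{-t}^t|\Phi''|\ge c_1\sqrt I\Big)\le\frac14 .
\]
With probability at least $1/2$, we therefore have $|\Phi'(0)|>\int_{-t}^t|\Phi''|$. Then $\Phi'$ has no zero in $[-t,t]$. This interval is interior to $\Dc$, so it contains no maximizer.
\end{proof}

\end{document}
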